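# On Over-Squashing in Random ReLU Networks: The Random-Walk Law Holds Only Above Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

The link between over-squashing and commute time in Message Passing Neural Networks (MPNNs) rests on an assumption: all paths through the ReLU gates are active with the same probability, so that sensitivity is proportional to a random-walk kernel. We determine how far this theory extends once the assumption is dropped, for wide ReLU networks at the standard random initialization. We prove that: (i) On every graph, the sensitivity after $m$ layers is within a factor $O(m^{3/2})$ of the random-walk value, and this factor can separate two nodes that are exchanged by a graph automorphism; (ii) The commute-time law for the Jacobian obstruction holds without the assumption, with absolute constants; (iii) The law for the sensitivity itself has a critical dimension. On an infinite Cayley graph with independent input features, it holds uniformly in the depth if and only if the graph has dimension greater than four. In dimensions three and four, effective resistances are bounded and yet the gradient of a pooled readout vanishes. On $\mathbb Z^4$ it decays as $(\log m)^{-0.9165\ldots+o(1)}$, with an exponent that we compute in closed form.

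## 1 Introduction

An MPNN suffers from *over-squashing* when the representation of a node barely depends on the inputs at distant nodes (Alon & Yahav, 2021; Topping et al., 2022). Di Giovanni et al. (2023) analysed how width, depth and topology contribute to this effect. Their central theorem bounds a Jacobian obstruction between two nodes, from above and below, by the normalized commute time. It has become a standard justification for graph rewiring.

That theorem follows from a formula which we call the *random-walk law*: the Jacobian between two nodes equals an entry of a power of the message-passing matrix, times a factor that does not involve the graph. The formula is an average over ReLU gates, under an assumption taken from Kawaguchi (2016) and Xu et al. (2018). In an actual network the gates are determined by the features, and the features are shaped by the graph.

Di Giovanni et al. leave an exact analysis to future work. They also observe that the graph does not appear in their bound on vanishing gradients. This raises three **questions**: (i) How wrong can the random-walk law be? (ii) Does the commute-time theorem need the assumption? (iii) Is commute time the only way in which topology affects the gradient?

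**Contributions and outline.** We answer these questions for the architecture of Di Giovanni et al., with Gaussian weights and large width.

- In Section 3, we express the sensitivity through *two* independent random walks, which are penalized by the angle between the features they visit (Proposition 3.1).
- In Section 4, we show that the random-walk law is accurate up to a factor $m^{3/2}$ (Theorem 4.1). An example shows that no estimate based on the graph alone can do better (Theorem 4.2).
- In Section 5, we prove the commute-time theorem for these networks with no assumption on the gates (Theorem 5.1). Our main result shows that this improvement does not extend to the sensitivity: the gates cause an unbounded loss exactly in dimensions at most four (Theorem 5.3 and Corollary 5.4). We find the exponent of the loss on $\mathbb Z^4$ (Theorem 5.5).

## 2 Background and related work

### 2.1 The message-passing model

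Let $\mathsf G$ be a connected, locally finite graph with at least two nodes, adjacency matrix $\mathbf A$ and degree matrix $\mathbf D=\mathrm{diag}(d_v)$. We study the network of width $p$ given by

$$
\mathbf h_v^{(t)}=\mathsf{ReLU}\Big(\mathbf W^{(t)}\sum_u S_{vu}\mathbf h_u^{(t-1)}\Big),\qquad S=\tfrac12\big(\mathbf I+\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}\big). \tag{1}
$$

This is the model in Section 5 of Di Giovanni et al. (2023), with residual and aggregation coefficients $1/2$.

The weights have independent $\mathcal N(0,2/p)$ entries (He et al., 2015) and are independent of the inputs. The factor 2 compensates for half of the units being inactive. Any other variance rescales features and input Jacobians by the same amount.

We require that, as $p\to\infty$, the products $\langle\mathbf h_x^{(0)},\mathbf h_y^{(0)}\rangle$ converge in probability to a kernel $K_0$ with $K_0(x,y)\ge0$ and $K_0(x,x)>0$. We speak of **independent inputs** when $K_0=\mathbf I$, as happens for i.i.d. $\mathcal N(0,\mathbf I/p)$ features.

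A random $p\times p$ Jacobian $\mathbf J$ is measured by its root-mean-square singular value at large width:

$$
\|\mathbf J\|:=\lim_{p\to\infty}\big(p^{-1}\,\mathbb E\|\mathbf J\|_F^2\big)^{1/2}.
$$

### 2.2 The problem: is sensitivity a random walk?

If all computation paths are active with the same probability $\rho$, then the gate-average of $\partial\mathbf h_v^{(m)}/\partial\mathbf h_u^{(k)}$ is $\rho\,(S^{m-k})_{vu}\prod_t\mathbf W^{(t)}$. The counterpart of $\rho$ in an actual network is the following ratio.

**Definition 2.1.** For $\mathrm{dist}(v,u)\le m$, the **transmission** from $u$ to $v$ is

$$
\rho_m(v,u):=\frac{1}{(S^m)_{vu}}\Big\|\frac{\partial\mathbf h_v^{(m)}}{\partial\mathbf h_u^{(0)}}\Big\| .
$$

The transmission equals 1 when all nodes have the same gates, for instance for constant inputs. We say that the **random-walk law holds** if $\rho_m(v,u)$ is bounded between positive constants, uniformly in $m,v,u$.

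### 2.3 Related work

**Sensitivity bounds.** Topping et al. (2022), Black et al. (2023) and Di Giovanni et al. (2024) bound derivatives of an MPNN from above without assumptions on the gates. Such bounds do not say how much is lost at the gates. The identification of sensitivity with a random walk is due to Xu et al. (2018), and requires equal activation probabilities.

**Random networks.** We use standard large-width calculus (Poole et al., 2016; Yang, 2019) and the arc-cosine kernel (Cho & Saul, 2009), which Du et al. (2019) applied to graphs. The $1/t$ decay of angles in a fully connected ReLU network is known (Hayou et al., 2019).

DeZoort & Hanin (2023) and Epping et al. (2024) study initialization and over-smoothing in random graph networks. Arroyo et al. (2025) connect over-squashing with the contraction of layerwise Jacobians. To our knowledge, earlier work does not identify the graphs on which the random-walk law holds uniformly in depth, which is **the goal of this work**.

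**Notation.** We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to positive constants, which are absolute unless stated otherwise. The symbol $\circ$ denotes the entrywise product. Proofs are in the Appendix.

## 3 The impact of width

At large width the gates are described by deterministic angles. For $\theta\in[0,\pi]$, let

$$
F(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi}.
$$

Starting from $K_0$, define

$$
\begin{gathered}
\Sigma_t=SK_{t-1}S,\qquad \cos\theta_t(x,y)=\frac{\Sigma_t(x,y)}{\sqrt{\Sigma_t(x,x)\Sigma_t(y,y)}},\\
K_t(x,y)=\sqrt{\Sigma_t(x,x)\Sigma_t(y,y)}\;F(\cos\theta_t(x,y)).
\end{gathered}\tag{2}
$$

Thus $\theta_t(x,y)$ is the limiting angle between the vectors aggregated at $x$ and $y$ in layer $t$.

**Proposition 3.1 (Two-walk formula).** *For finitely supported $a,b:\mathsf V\to\mathbb R$ and $0\le k\le m$,*

$$
\Big\|\sum_{x,y}a_xb_y\frac{\partial\mathbf h_x^{(m)}}{\partial\mathbf h_y^{(k)}}\Big\|^2
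=\sum_{\gamma,\gamma'}a_{\gamma_m}a_{\gamma'_m}b_{\gamma_k}b_{\gamma'_k}\prod_{t=k+1}^m S_{\gamma_{t-1}\gamma_t}S_{\gamma'_{t-1}\gamma'_t}\Big(1-\frac{\theta_t(\gamma_t,\gamma'_t)}\pi\Big),
$$

*where $\gamma,\gamma'$ range over sequences of nodes indexed by $k,\dots,m$.*

Let $X,Y$ be independent lazy random walks started at $u$. The proposition gives

$$
\rho_m(v,u)^2=\mathbb E\Big[\prod_{t=1}^m\Big(1-\frac{\theta_t(X_t,Y_t)}\pi\Big)\;\Big|\;X_m=Y_m=v\Big]. \tag{3}
$$

> **Message of the Section:** *Width does not average the gates away. Signals that travel along different routes add up fully only if the features along those routes are aligned.*

## 4 The impact of depth

Each ReLU layer shrinks angles, and aggregation cannot increase the largest one. This limits the error of the random-walk law.

**Theorem 4.1 (Two-sided sensitivity bounds).** *For every graph, all inputs as in Section 2.1, and $0\le k\le m$,*

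$$
\Big(\frac{k+1}{m+1}\Big)^{3/2}(S^{m-k})_{vu}\;\lesssim\;\Big\|\frac{\partial\mathbf h_v^{(m)}}{\partial\mathbf h_u^{(k)}}\Big\|\;\le\;(S^{m-k})_{vu}.
$$

One might hope to close this gap by letting $\rho$ depend on the depth, or by using a finer graph invariant. Neither can work.

**Theorem 4.2 (The exponent $3/2$ is optimal).** *For every $m\ge2$ there are a finite graph, unit-norm inputs, and nodes $v,u,u'$ such that a graph automorphism fixes $v$ and exchanges $u$ with $u'$, while*

$$
\rho_m(v,u)\lesssim m^{-3/2}\qquad\text{and}\qquad\rho_m(v,u')\gtrsim1 .
$$

The pairs $(v,u)$ and $(v,u')$ agree in distance, commute time and every other topological quantity. Their sensitivities differ by the largest factor that Theorem 4.1 allows.

> **Message of the Section:** *The graph determines the sensitivity at depth $m$ up to a factor of order $m^{3/2}$, and in general no more precisely.*

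## 5 The impact of topology

### 5.1 On the obstruction and commute time

Fix $v\ne u$ and let $w=\mathbf e_v/\sqrt{d_v}-\mathbf e_u/\sqrt{d_u}$. The symmetric Jacobian obstruction of Di Giovanni et al. (2023), measured in our norm, is

$$
\tilde{\mathsf O}^{(m)}(v,u)=\sum_{k=0}^m\|\tilde{\mathbf J}_k\|,\qquad \tilde{\mathbf J}_k=\sum_{x,y}w_xw_y\frac{\partial\mathbf h_x^{(m)}}{\partial\mathbf h_y^{(k)}}.
$$

Set $R_m=\sum_{j=0}^m w^\top S^jw$. On a finite graph, $R_m$ increases to $2\,\mathsf{Res}(v,u)=\tau(v,u)/|\mathsf E|$, where $\mathsf{Res}$ is the effective resistance and $\tau$ the commute time (Lovász, 1993).

**Theorem 5.1 (Commute time without the assumption).** *For every graph, all inputs as in Section 2.1, and $m\ge1$,*

$$
\tilde{\mathsf O}^{(m)}(v,u)\asymp R_m .
$$

The commute-time theorem is therefore robust. However, the proof shows that the last half of the layers already accounts for a constant fraction of the obstruction. The obstruction may thus miss a loss between the input and the output. We now show that it does, even for independent inputs on lattices.

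### 5.2 On sensitivity and dimension

For the rest of this Section, $\mathsf G$ is a Cayley graph with identity $o$, and the inputs are independent. Examples include rings, tori, lattices and the expanders of Deac et al. (2022).

We also consider the gradient of a sum-pooled readout,

$$
\bar\rho_m:=\Big\|\sum_v\frac{\partial\mathbf h_v^{(m)}}{\partial\mathbf h_o^{(0)}}\Big\|,\qquad
\bar\rho_m^{\,2}=\mathbb E\prod_{t=1}^m\Big(1-\frac{\theta_t(X_t,Y_t)}\pi\Big). \tag{4}
$$

The identity follows from Proposition 3.1, with both walks started at $o$. Since $S$ is doubly stochastic, the random-walk formula predicts that $\bar\rho_m$ stays constant.

**Definition 5.2.** With $P_t=(S^t)_{oo}$, the **root Green function** of $\mathsf G$ is

$$
\Gamma_m:=\sum_{t=0}^m\sqrt{P_{2t}} .
$$

Without the square root, this is the sum that controls effective resistance.

An infinite Cayley graph has **dimension** $d$ if its balls of radius $r$ have order $r^d$ nodes. Such a $d$ is an integer, and we set $d=\infty$ if there is none (see Appendix A).

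**Theorem 5.3 (Transmission and the root Green function).**

*(a) On every Cayley graph, $\rho_m(v,u)\gtrsim\Gamma_m^{-3/2}$ and $\bar\rho_m\gtrsim\Gamma_m^{-1}$.*

*(b) On an infinite Cayley graph of dimension $d<\infty$, there is $\kappa>0$ such that*

$$
\bar\rho_m\lesssim\Gamma_m^{-\kappa},\qquad\quad \rho_m(v,u)\lesssim\Gamma_m^{-\kappa}\quad\text{if }\mathrm{dist}(v,u)\le\sqrt m .
$$

*Moreover, $\max_{x,y}\theta_m(x,y)\asymp m^{-d/4}/\Gamma_m$. In (b), $\kappa$ and the constants depend on $\mathsf G$.*

**Corollary 5.4 (The critical dimension is four).** *On an infinite Cayley graph with independent inputs, the following are equivalent:*

1. *the random-walk law holds;*
2. *$\inf_m\bar\rho_m>0$;*
3. *$d>4$.*

*If $d\le4$, no choice of depth recovers the loss. For $r=\mathrm{dist}(v,u)\ge1$, with constants depending on $\mathsf G$,*

$$
\sup_m\Big\|\frac{\partial\mathbf h_v^{(m)}}{\partial\mathbf h_u^{(0)}}\Big\|\lesssim\Gamma_{r^2}^{-\kappa/2}\,\sup_m\,(S^m)_{vu}.
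$$

On the four-dimensional lattice we can compute the exponent.

**Theorem 5.5 (The critical exponent).** *On $\mathbb Z^4$ we have $\bar\rho_m=(\log m)^{-\kappa_4+o(1)}$, where*

$$
\kappa_4=\frac{2H}{H^2+\frac{40}9-\frac{\pi^2}3}=0.9165\ldots,\qquad H=\frac83-2\log2 .
$$

The table summarizes the orders of magnitude.

| Dimension | Resistances | $\Gamma_m$ | Largest angle | Pooled gradient $\bar\rho_m$ |
|---|---|---|---|---|
| $1,2$ | unbounded | $m^{1-d/4}$ | $1/m$ | polynomial decay |
| $3$ | bounded | $m^{1/4}$ | $1/m$ | polynomial decay |
| $4$ | bounded | $\log m$ | $1/(m\log m)$ | polylogarithmic decay |
| $5\le d<\infty$ | bounded | $1$ | $m^{-d/4}$ | bounded below |

**Why four?** Diffusion alone reduces the variance of independent features to $P_{2t}\asymp t^{-d/2}$. Two gates disagree with probability proportional to the *angle* between their inputs, which is the square root of this variance. The total loss is finite when $\sum_t t^{-d/4}$ converges.

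The same threshold occurs for the absorbing heat equation $\partial_tf=\Delta f-f^{3/2}$ (Gmira & Véron, 1984). Our recursion is not of that form, because its absorption rate also depends on the value of the kernel on the diagonal. The main step of the proof is to show that features still decorrelate at distance $O(\sqrt t)$.

**Remark.** Theorem 5.3(b) also holds on the torus $(\mathbb Z/\ell\mathbb Z)^d$ for $m\le c\ell^2$, with constants depending only on $d$ (Appendix D.3). Since $\bar\rho_m$ is nonincreasing, three-dimensional tori have $\bar\rho_m\lesssim\ell^{-\kappa/2}$ for all $m\ge\ell^2$. Their obstruction is $O(1)$ for every pair and every depth.

### 5.3 Consequences for rewiring

Bounded effective resistance therefore does not guarantee bounded loss at the gates. A spectral gap does.

**Proposition 5.6 (Spectral rewiring).** *Consider a finite Cayley graph with independent inputs, whose normalized Laplacian has spectral gap $\lambda_1$. Then $\rho_m(v,u)\gtrsim\lambda_1^{3/2}$ and $\bar\rho_m\gtrsim\lambda_1^{3/2}$ at every depth.*

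This separates two rewiring targets that commute time treats alike: three-dimensional tori and bounded-degree Cayley expanders.

> **Message of the Section:** *Commute time governs the Jacobian obstruction. The loss at the gates is governed by $\sum_t\sqrt{P_{2t}}$, which moves the critical dimension from two to four.*

## 6 Conclusion and discussion

**What has been shown?** For wide random networks, the activation assumption can be removed from the commute-time theorem of Di Giovanni et al. (2023). It cannot be removed from the sensitivity formula behind that theorem. The worst-case error of the formula has order $m^{3/2}$. For independent inputs on infinite Cayley graphs, the error is bounded exactly above dimension four.

**Limitations.** Our results concern initialization, and the width tends to infinity before the depth does. We use a root-mean-square norm, whereas Di Giovanni et al. fix the weights and average over gates. Theorem 5.1 is thus a counterpart of their theorem and does not formally imply it. In dimensions $d\le3$ we prove polynomial upper and lower bounds, but do not identify the exponent.

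**Open directions.** It would be interesting to find that exponent on the ring, and to determine how large the width must be relative to the depth. Another question is whether training aligns the gates enough to undo the loss.

## A General preliminaries

**The matrix $S$.** It is symmetric and entrywise nonnegative, with spectrum in $[0,1]$. The product of its entries along a walk equals the lazy random-walk probability of that walk, times a factor depending only on the endpoints.

**The map $F$.** We have $F'(\cos\theta)=1-\theta/\pi$. Hence $F$ is increasing and convex, with $F(1)=1$ and $F(z)>z$ for $z<1$.

Define $\delta_1=1/2$ and $\cos(\pi\delta_{t+1})=F(\cos\pi\delta_t)$. This sequence decreases to zero. The expansion

$$
1-F(\cos\theta)=\frac{\theta^2}{2}-\frac{\theta^3}{3\pi}+O(\theta^4)
$$

gives $1/\delta_{t+1}=1/\delta_t+1/3+O(\delta_t)$. Therefore $\delta_t=3/t+O(t^{-2}\log(t+1))$, and

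$$
\delta_t\lesssim\frac1t,\qquad\prod_{t=k+1}^m(1-\delta_t)\asymp\Big(\frac{k+1}{m+1}\Big)^3. \tag{5}
$$

**Lemma A.1.** *For all $t\ge1$ and all $x,y$, we have $\Sigma_t(x,x)>0$ and $\theta_t(x,y)\le\pi\delta_t$.*

*Proof.* Suppose that $K_{t-1}$ has positive diagonal and all its correlations are at least $\cos\pi\delta_t\ge0$. This holds for $t=1$. Then $\Sigma_t(x,x)\ge K_{t-1}(x,x)/4>0$.

With $n_x=\sum_zS_{xz}\sqrt{K_{t-1}(z,z)}$, we have $\Sigma_t(x,y)\ge n_xn_y\cos\pi\delta_t$ and $\Sigma_t(x,x)\le n_x^2$. Hence $\theta_t\le\pi\delta_t$. Since $F$ is increasing, the correlations of $K_t$ are at least $\cos\pi\delta_{t+1}$. ∎

**Growth and heat kernels.** We use two classical facts about an infinite Cayley graph.

First, either its balls have order $r^d$ nodes for an integer $d\ge1$, or $P_t=O(t^{-D})$ for every $D$. This follows from theorems of Gromov and Varopoulos; see Varopoulos et al. (1992, Chapter VI).

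Second, in the former case there is $C=C(\mathsf G)$ such that, for $t\ge1$ and $r=\mathrm{dist}(x,y)\le t$,

$$
C^{-1}t^{-d/2}e^{-Cr^2/t}\le(S^t)_{xy}\le Ct^{-d/2}e^{-r^2/(Ct)}. \tag{6}
$$

This is due to Hebisch & Saloff-Coste (1993). Their lower bound is stated for $r\le t/C$. In the remaining range it follows by keeping a single walk from $x$ to $y$.

In particular, $\Gamma_m$ is bounded if and only if $d>4$.

## B Proofs of Section 3

*Proof of Proposition 3.1.* Let $\mathbf J$ be the matrix inside the norm, with the convention $\mathsf{ReLU}'(0)=0$. Take an independent vector $\mathbf z\sim\mathcal N(0,\mathbf I/p)$. Set $\dot{\mathbf h}^{(k)}_y=b_y\mathbf z$ and

$$
\dot{\mathbf h}^{(t)}_x=\mathbf 1\{\mathbf W^{(t)}(S\mathbf h^{(t-1)})_x>0\}\circ\mathbf W^{(t)}(S\dot{\mathbf h}^{(t-1)})_x .
$$

Then $\mathbf J\mathbf z=\sum_xa_x\dot{\mathbf h}_x^{(m)}$ and $\mathbb E|\mathbf J\mathbf z|^2=\mathbb E\|\mathbf J\|_F^2/p$. Only finitely many nodes are involved.

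We claim that, in probability,

$$
\langle\mathbf h^{(t)}_x,\mathbf h^{(t)}_y\rangle\to K_t(x,y),\qquad
\langle\mathbf h^{(t)}_x,\dot{\mathbf h}^{(t)}_y\rangle\to0,\qquad
\langle\dot{\mathbf h}^{(t)}_x,\dot{\mathbf h}^{(t)}_y\rangle\to N_t(x,y).
$$

The last two limits are for $t\ge k$, with $N_k=bb^\top$ and $N_t=(1-\theta_t/\pi)\circ(SN_{t-1}S)$. The first limit holds at $t=0$ by hypothesis. Once it holds at $t=k$, so do the other two, by the independence of $\mathbf z$.

For the inductive step, condition on everything before layer $t$. Apply the rows of $\sqrt{p/2}\,\mathbf W^{(t)}$ to the vectors $(S\mathbf h^{(t-1)})_x$ and $(S\dot{\mathbf h}^{(t-1)})_x$. This gives $p$ independent copies of a centred Gaussian family $(g_x,\dot g_x)$, whose covariance is the Gram matrix of those vectors. The three inner products are the empirical means of

$$
2g_x^+g_y^+,\qquad 2g_x^+\mathbf 1\{g_y>0\}\dot g_y,\qquad 2\cdot\mathbf 1\{g_x>0,\,g_y>0\}\dot g_x\dot g_y .
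$$

On bounded sets of covariances, these means have variance $O(1/p)$. Their expectations are continuous in the covariance wherever all $g_x$ have positive variance. By Lemma A.1, this is the case at the limiting covariance.

At that covariance, $g\sim\mathcal N(0,\Sigma_t)$ and $\dot g\sim\mathcal N(0,SN_{t-1}S)$ are independent. The claim now follows from the identities $2\,\mathbb E[g_x^+g_y^+]=K_t(x,y)$ and $2\,\mathbb P(g_x>0,g_y>0)=1-\theta_t(x,y)/\pi$ (Cho & Saul, 2009).

For a fixed vector $\mathbf x$ we have $\mathbb E|\mathbf W^{(t)}\mathbf x|^4\le12|\mathbf x|^4$. Hence $\mathbb E|\mathbf J\mathbf z|^4$ is bounded in $p$, and $\mathbb E|\mathbf J\mathbf z|^2\to a^\top N_ma$. Expanding the recursion for $N_m$ gives the formula. ∎

## C Proofs of Section 4

*Proof of Theorem 4.1.* Apply Proposition 3.1 with $a=\mathbf e_v$ and $b=\mathbf e_u$. All terms are nonnegative, and each factor $1-\theta_t/\pi$ lies in $[1-\delta_t,1]$ by Lemma A.1. Now use (5). ∎

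*Proof of Theorem 4.2.* Let $B=m^3$. Take $2B$ disjoint cliques with $n$ nodes each, and three hubs $u,u',v$. Join $u$ to all nodes of the first $B$ cliques, $u'$ to all nodes of the other cliques, and $v$ to all clique nodes. Exchanging the two halves is the required automorphism.

For orthonormal vectors $\mathbf x_0,\dots,\mathbf x_B$, give clique $i\le B$ the input $\mathbf x_i$. Give every other node the input $\mathbf x_0$. We let $n\to\infty$ with $m$ fixed.

*Angles.* Nodes in a clique share their features, so (2) reduces to a recursion on $2B+3$ classes. Its aggregation coefficients converge as $n\to\infty$. In the limit, each clique aggregates only from itself, with coefficient 1. Thus the angle at layer $t$ between two distinct cliques among the first $B$ tends to $\pi\delta_t$. All angles among $u'$ and the last $B$ cliques tend to zero.

*Walks.* A step from a clique to a given adjacent hub has probability $1/(2n+2)$. Hence, in the limit, a walk from $u$ or $u'$ conditioned to be at $v$ at time $m$ makes exactly one step from a clique to a hub.

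It enters a uniformly chosen adjacent clique at some time $i\ge1$, moves to $v$ at time $m-j$, and stays there. The limiting law of $(i,j)$ is proportional to $2^{-i-j}$ on $\{i\ge1,\ j\ge0,\ i+j\le m-1\}$. The normalizing constant lies in $[1/2,2]$.

*Transmission from $u$.* The two walks in (3) choose the same clique with probability $1/B$. Otherwise, let $s$ be the sum of their four parameters. They lie in different cliques at all times from $s$ to $m-s-1$. By (5), the product in (3) is $O(s^3/m^3)$; this is trivial if $s\ge m/4$. Since $\mathbb Es^3\lesssim1$, we get $\limsup_n\rho_m(v,u)^2\lesssim m^{-3}$.

*Transmission from $u'$.* With limiting probability at least $1/16$, both walks have $j=0$. The product in (3) then tends to 1. Thus $\liminf_n\rho_m(v,u')^2\ge1/16$.

Any sufficiently large $n$ proves the theorem. ∎

## D Proofs of Section 5

### D.1 Proof of Theorem 5.1

Put $r_j=w^\top S^jw$ and $\alpha_j=|S^jw|$. Both sequences are nonnegative and nonincreasing, and $\alpha_j^2=r_{2j}\le r_j$.

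Let $g_t\sim\mathcal N(0,\Sigma_t)$ be independent, and let $D_t$ be the diagonal matrix with entries $\sqrt2\,\mathbf 1\{g_t(x)>0\}$. Then $\mathbb E[D_t(x)D_t(y)]=1-\theta_t(x,y)/\pi$. Proposition 3.1 therefore gives

$$
\|\tilde{\mathbf J}_k\|=\|Z_k\|_{L^2},\qquad Z_k=w^\top D_mS\cdots D_{k+1}S\,w .
$$

Fix a node $o$, set $\zeta_t=D_t(o)$ and $E_t=\mathbb E[\zeta_tD_t]$, and write $D_t=\zeta_tE_t+\Xi_t$. Using Lemma A.1,

$$
\mathbb E\zeta_t^2=1,\qquad 1-\delta_t\le E_t(x)\le1,\qquad\mathbb E[\zeta_t\Xi_t(x)]=0,\qquad\mathbb E\,\Xi_t(x)^2\le2\delta_t .
$$

**Upper bound.** The term $k=m$ equals $r_0$. For $k<m$, let $i=\lfloor(m-k)/2\rfloor$ and $t=k+i$. Then $Z_k=\langle V,U\rangle$, where

$$
U=D_tS\cdots D_{k+1}Sw,\qquad V=SD_{t+1}\cdots SD_mw .
$$

These vectors are independent, so $\|Z_k\|_{L^2}\le\|U\|_{L^2}\|V\|_{L^2}$. By telescoping,

$$
U=\zeta_t\cdots\zeta_{k+1}S^iw+\sum_{s=k+1}^tD_tS\cdots D_{s+1}S\,\big(\zeta_s(E_s-\mathbf I)+\Xi_s\big)\,\zeta_{s-1}\cdots\zeta_{k+1}S^{s-k}w .
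$$

Each $D_sS$ is an $L^2$ contraction on vectors independent of it. The terms containing $\Xi_s$ and $\Xi_{s'}$, for $s<s'$, are orthogonal, because their factors at layer $s$ are $\Xi_s$ and $\zeta_s$. By Cauchy–Schwarz and (5),

$$
\|U\|_{L^2}\le\alpha_i+\sum_s\delta_s\alpha_{s-k}+\Big(2\sum_s\delta_s\alpha_{s-k}^2\Big)^{1/2}\lesssim\alpha_i+\sqrt{\frac{R_m}{k+1}} .
$$

The same expansion applies to $V$, starting from layer $m$. All its layers have index at least $m/2$, so $\|V\|_{L^2}\lesssim\alpha_i+\sqrt{R_m/m}$.

If $k\ge m/2$, then $\|Z_k\|_{L^2}\lesssim\alpha_i^2+R_m/m$. If $k<m/2$, then $\alpha_i^2\le R_m/(i+1)\lesssim R_m/m$, and so $\|Z_k\|_{L^2}\lesssim R_m/\sqrt{m(k+1)}$. Both bounds sum over $k$ to $O(R_m)$.

**Lower bound.** The variable $\zeta_m\cdots\zeta_{k+1}$ has unit $L^2$ norm. Pairing $Z_k$ with it gives $\|Z_k\|_{L^2}\ge z_k$, where $z_k=w^\top E_mS\cdots E_{k+1}Sw$.

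Let $\delta=\max_{s>m/2}\delta_s$ and $\ell=\lfloor\eta m\rfloor$. Choose the absolute constant $\eta\in(0,1/2]$ so that $\delta\ell\le1/5$. For $m-k\le\ell$, telescoping gives

$$
z_k-r_{m-k}=\sum_{s=k+1}^m\big\langle b_s,(E_s-\mathbf I)S^{s-k}w\big\rangle,\qquad b_s=SE_{s+1}\cdots SE_mw .
$$

Put $\Lambda=\sum_{j=0}^\ell\alpha_j$, so that $\Lambda^2\le(\ell+1)R_\ell$. A second telescoping gives $|b_s|\le\alpha_{m-s}+\delta\Lambda$. For $\ell\ge1$, it follows that

$$
\sum_{k=m-\ell}^m|z_k-r_{m-k}|\le\delta(1+\delta\ell)\Lambda^2\le2\delta\ell(1+\delta\ell)R_\ell\le\tfrac12R_\ell .
$$

For $\ell=0$ the left side vanishes. Since $r_j$ is nonincreasing,

$$
\tilde{\mathsf O}^{(m)}(v,u)\ge\frac{R_\ell}2\ge\frac{\ell+1}{2(m+1)}R_m\ge\frac\eta4R_m . \qquad∎
$$

### D.2 Proof of Theorem 5.3(a)

All kernels are invariant under the group, so $\sigma_t=\Sigma_t(x,x)$ does not depend on $x$. We have $\sigma_1\in[1/4,1]$. Lemma A.1 gives $\sigma_t\cos\pi\delta_{t+1}\le\sigma_{t+1}\le\sigma_t$. Since $\sum_t\delta_t^2<\infty$, we get $\sigma_t\asymp1$.

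**Removing the constant part.** Define $\beta_1=0$, $\beta_{t+1}=\sigma_tF(\beta_t/\sigma_t)$ and $Q_t=\Sigma_t-\beta_t$. Then (2) becomes

$$
Q_1=S^2,\qquad Q_{t+1}=S(\mu_t\circ Q_t)S . \tag{7}
$$

Here $\mu_t(x,y)$ is the average of $F'$ between $\beta_t/\sigma_t$ and $\cos\theta_t(x,y)$, or its value there if the two coincide. By induction, $Q_t\ge0$ entrywise. Set

$$
q_t=Q_t(o,o),\qquad f_t=Q_t/q_t,\qquad M_t=\sum_yQ_t(o,y),\qquad\vartheta_t=\arccos(\beta_t/\sigma_t).
$$

We have $0\le f_t\le1$, and $q_t$ is positive and nonincreasing. Since $\sigma_{t+1}\le\sigma_t$, we also have $\cos\vartheta_{t+1}\ge F(\cos\vartheta_t)$. Hence

$$
\theta_t\le\vartheta_t\le\pi\delta_t,\qquad\vartheta_t^2\asymp q_t,\qquad1-\cos\theta_t=(1-f_t)(1-\cos\vartheta_t). \tag{8}
$$

Because $F'$ is increasing,

$$
1-\frac{\vartheta_t}\pi\le\mu_t\le\min\Big\{1-\frac{\theta_t}\pi,\ 1-\omega(\vartheta_t)\Big\},\qquad\omega(\vartheta)=\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi(1-\cos\vartheta)}. \tag{9}
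$$

Indeed, $1-\omega(\vartheta)$ is the average of $F'$ over $[\cos\vartheta,1]$. On $(0,\pi/2]$ we have $\omega(\vartheta)\asymp\vartheta$ and $\omega(\vartheta)=2\vartheta/(3\pi)+O(\vartheta^3)$.

From (5) and (7)–(9), for $1\le s\le t$, entrywise,

$$
(s/t)^3\,S^{t-s}Q_sS^{t-s}\lesssim Q_t\le S^{t-s}Q_sS^{t-s}. \tag{10}
$$

Multiplying an invariant kernel by $S$ preserves its row sums. Thus $M_1=1$ and $M_{t+1}=\sum_y\mu_t(o,y)Q_t(o,y)$. By (9),

$$
M_{t+1}^{-1/2}-M_t^{-1/2}\asymp\vartheta_tM_t^{-1/2}\asymp\sqrt{q_t/M_t}. \tag{11}
$$

**A lower bound on $M_t$.** The kernel $Q_s$ is symmetric and nonnegative with row sums $M_s$, so its operator norm is at most $M_s$. Applying (10) with $s=\lceil t/2\rceil$ gives

$$
q_t\le M_sP_{2\lfloor t/2\rfloor}\lesssim M_tP_{2\lfloor t/2\rfloor}. \tag{12}
$$

Summing (11), we obtain $M_{m+1}\gtrsim\Gamma_m^{-2}$.

**Pairs.** Use (3), (9) and $\sum_t\vartheta_t^2\lesssim1$ to get

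$$
\rho_m(v,u)^2\ge\prod_{t\le m}\Big(1-\frac{\vartheta_t}\pi\Big)\gtrsim\exp\Big(-\frac1\pi\sum_{t\le m}\vartheta_t\Big)\gtrsim M_{m+1}^{3/2}\gtrsim\Gamma_m^{-3}.
$$

**The pooled gradient.** Let $\mathbb E_z$ refer to two independent walks from $z$. Expanding (7), and then translating by $z^{-1}$, gives

$$
M_{m+1}=\sum_z\mathbb E_z\Big[\prod_{t\le m}\mu_t(X_t,Y_t);\,X_m=o\Big]=\mathbb E_o\prod_{t\le m}\mu_t(X_t,Y_t).
$$

By (4) and (9), this is at most $\bar\rho_m^{\,2}$. ∎

### D.3 Proofs of Theorem 5.3(b) and Corollary 5.4

Constants may now depend on $\mathsf G$.

**Step 1: $q_t\lesssim q_{4t}$.** By (6), there is an integer $L\ge12$ with $S^j\lesssim S^{Lj}$ entrywise for all $j\ge1$. For $t\ge2$, put $j=\lfloor t/2\rfloor$ and $s=t-j$. Using both sides of (10),

$$
q_t\le(S^jQ_sS^j)_{oo}\lesssim(S^{Lj}Q_sS^{Lj})_{oo}\lesssim q_{s+Lj}\le q_{4t}.
$$

The case $t=1$ holds because $q_4>0$.

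**Step 2: features decorrelate at distance $\sqrt t$.** We claim that there are $c_1>0$ and $R_0>2$ such that

$$
f_t(x,y)\le e^{-c_1R^2}\qquad\text{whenever }R\ge R_0\text{ and }\mathrm{dist}(x,y)\ge R\sqrt t. \tag{13}
$$

We argue by induction on $t$. For $t=1$, the kernel vanishes beyond distance 2.

For $t\ge2$, let $s=\lceil t/4\rceil\le t/2$. By (10) and Step 1, $f_t(x,y)\le C_0\,\mathbb Ef_s(X_{t-s},Y_{t-s})$, for independent walks started at $x$ and $y$.

By (6) and the volume growth, both walks end within $R\sqrt t/10$ of their starting points, except with probability $C_1e^{-c_0R^2}$. When they do, their endpoints are at distance at least $0.8R\sqrt t\ge1.1R\sqrt s$. The induction hypothesis gives

$$
f_t(x,y)\le C_0\big(e^{-1.21c_1R^2}+C_1e^{-c_0R^2}\big).
$$

This is at most $e^{-c_1R^2}$ if $c_1=c_0/2$ and $R_0$ is large enough, independently of $t$.

**Step 3: the angles.** Summing (13) over $y$ gives $M_t\lesssim q_tt^{d/2}$. Together with (12), this shows $q_t\asymp M_tt^{-d/2}$. Now (11) and (8) yield

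$$
M_t\asymp\Gamma_t^{-2},\qquad\vartheta_t\asymp t^{-d/4}/\Gamma_t. \tag{14}
$$

The graph is infinite and $Q_t$ vanishes beyond distance $2t$. Hence $\vartheta_t=\max_{x,y}\theta_t(x,y)$.

**Step 4: a loss at every scale.** By (8) and (13), there is $R_1$ such that $\theta_t(x,y)\ge\vartheta_t/2$ whenever $\mathrm{dist}(x,y)\ge R_1\sqrt t$.

Let $T$ be large and $t\in(2T,4T]$. Condition on $X_T=x$ and $Y_t=y$. For a large constant $R_2$, at least $T^{d/2}$ nodes lie within $R_2\sqrt T$ of $x$ and at distance at least $R_1\sqrt t$ from $y$. By (6), $X_t$ equals each of them with probability $\gtrsim T^{-d/2}$.

Let $\mathcal F_T$ be the history of both walks up to time $T$, and put $A_T=\pi^{-1}\sum_{2T<t\le4T}\theta_t(X_t,Y_t)$. We have shown that

$$
\mathbb E[A_T\mid\mathcal F_T]\gtrsim\sum_{2T<t\le4T}\vartheta_t\gtrsim\sum_{T<t\le4T}\vartheta_t,
$$

where the second bound uses Step 1. Also $0\le A_T\lesssim1$ by (5). Hence

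$$
\mathbb E[e^{-A_T}\mid\mathcal F_T]\le1-c\,\mathbb E[A_T\mid\mathcal F_T]\le\exp\Big(-c'\sum_{T<t\le4T}\vartheta_t\Big).
$$

Apply this successively to $T=4^i$ in (4). The initial scales and the last incomplete scale contribute $O(1)$ to $\sum_t\vartheta_t$. Therefore $\bar\rho_m^{\,2}\lesssim\exp(-c'\sum_{t\le m}\vartheta_t)$.

By (9), $M_{m+1}\ge\exp(-\frac2\pi\sum_{t\le m}\vartheta_t)$. With (14), this proves $\bar\rho_m\lesssim\Gamma_m^{-\kappa}$ for some $\kappa>0$.

**Step 5: pairs.** In Proposition 3.1, bound the angle factors after time $\lfloor m/2\rfloor$ by 1, and use (6) for the remaining steps. Since $\Gamma_{\lfloor m/2\rfloor}\ge\Gamma_m/2$, we get

$$
\Big\|\frac{\partial\mathbf h_v^{(m)}}{\partial\mathbf h_u^{(0)}}\Big\|\lesssim m^{-d/2}\,\bar\rho_{\lfloor m/2\rfloor}\lesssim m^{-d/2}\,\Gamma_m^{-\kappa}. \tag{15}
$$

For $\mathrm{dist}(v,u)\le\sqrt m$, we have $(S^m)_{vu}\gtrsim m^{-d/2}$. This proves Theorem 5.3(b). ∎

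**Tori.** On $(\mathbb Z/\ell\mathbb Z)^d$, the bounds (6) hold for $t\le\ell^2$, by summing those for $\mathbb Z^d$ over translates. Balls have order $r^d$ nodes for $1\le r\le\ell/2$. The proof uses times $O(m)$ and lower volume bounds at radii $O(\sqrt m)$, so it applies for $m\le c\ell^2$. In that range $\max\theta_t\asymp\vartheta_t$, by the first sentence of Step 4.

*Proof of Corollary 5.4.* If $d>4$, then $\Gamma_m$ is bounded, and Theorem 5.3(a) gives (1) and (2). If $d\le4$, then $\Gamma_m\to\infty$, and both fail by Theorem 5.3(b).

For the last claim, take the geometric mean of (15) and the upper bound of Theorem 4.1. By (6), the sensitivity is

$$
\lesssim m^{-d/2}\,\Gamma_m^{-\kappa/2}e^{-cr^2/m}\lesssim r^{-d}\,\Gamma_{r^2}^{-\kappa/2}.
$$

The second bound is immediate for $m\ge r^2$. For $m<r^2$, use $\Gamma_{r^2}\le(r^2/m)\Gamma_m$ and absorb the powers of $r^2/m$ into the exponential. Finally, $(S^{r^2})_{vu}\gtrsim r^{-d}$. ∎

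### D.4 Proof of Theorem 5.5

On $\mathbb Z^4$, invariant kernels are functions of $z=x-y$. By (14), $t\vartheta_t\to0$ and $M_t\asymp(\log t)^{-2}$. The local central limit theorem gives, uniformly in $z$,

$$
(S^{2t})_{0z}=\varphi_t(z)+o(t^{-2}),\qquad\varphi_t(z)=\Big(\frac2{\pi t}\Big)^2e^{-2|z|^2/t}.
$$

**Lemma D.1.** *Let $n_1=S^2\mathbf e_0$ and $n_{t+1}=S^2(\nu_tn_t)$, where $1-\vartheta_t/\pi\le\nu_t(z)\le1$. Let $\hat n_t$ be $n_t$ normalized to have total mass one. Then $\sum_z|z|^2\hat n_t(z)\lesssim t$, and $\hat n_t=\varphi_t+o(t^{-2})$ uniformly.*

*Proof.* A step of $S^2$ has mean zero and second moment 1. The second moment $v_t$ of $\hat n_t$ therefore satisfies $v_{t+1}\le v_t/(1-\vartheta_t/\pi)+1$. For large $t$ this is at most $(1+\frac1{2t})v_t+1$. Induction gives $v_t\lesssim t$.

Fix $\eta\in(0,1/2)$ and let $s=\lceil\eta t\rceil$. Since $\sum_{j=s}^t\vartheta_j\to0$, we have $\hat n_t=(1+o(1))S^{2(t-s)}\hat n_s$ uniformly. Also,

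$$
|\varphi_{t-s}(z-y)-\varphi_t(z)|\lesssim t^{-2}\big(|y|/\sqrt t+s/t\big).
$$

Averaging over $y\sim\hat n_s$ gives $\limsup_tt^2\sup_z|\hat n_t(z)-\varphi_t(z)|\lesssim\sqrt\eta$. Now let $\eta\to0$. ∎

We apply the lemma twice. With $\nu_t=\mu_t$ we have $n_t=Q_t$. With $\nu_t=1-\theta_t/\pi$, the total mass of $n_{t+1}$ is $\bar\rho_t^{\,2}$, by (4).

The first application shows that $f_t(z)=e^{-2|z|^2/t}+o(1)$ uniformly. Under either normalized measure, $2|z|^2/t$ converges in law to the density $se^{-s}$ on $(0,\infty)$. Thus $f_t(z)$ converges in law to the density $\log(1/y)$ on $(0,1)$.

By (8) and the definition of $\mu_t$, uniformly in $z$,

$$
\frac{\theta_t}{\vartheta_t}=\sqrt{1-f_t}+o(1),\qquad\frac{\pi(1-\mu_t)}{\vartheta_t}=\frac1{f_t}\int_0^{f_t}\sqrt{1-y}\,dy+o(1),
$$

where the last average is read as 1 when $f_t=0$. Both right sides are bounded continuous functions of $f_t$, up to $o(1)$. Consequently,

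$$
\frac{\bar\rho_t^{\,2}}{\bar\rho_{t-1}^{\,2}}=1-\frac{\vartheta_t}\pi\big(I_1+o(1)\big),\qquad\frac{M_{t+1}}{M_t}=1-\frac{\vartheta_t}\pi\big(I_2+o(1)\big).
$$

Using Fubini's theorem for $I_2$, the constants are

$$
I_1=\int_0^1\sqrt{1-y}\,\log\frac1y\,dy,\qquad I_2=\frac12\int_0^1\sqrt{1-y}\,\log^2y\,dy .
$$

Since $\sum_t\vartheta_t=\infty$, we conclude that

$$
\log\bar\rho_m^{\,2}\sim\frac{I_1}{I_2}\log M_m\sim-\frac{2I_1}{I_2}\log\log m.
$$

To evaluate the integrals, differentiate the Beta function $\mathrm B(a,3/2)$ once and twice at $a=1$. With $\psi$ the digamma function, $\psi(5/2)-\psi(1)=H$ and $\psi'(1)-\psi'(5/2)=40/9-\pi^2/3$. Hence

$$
I_1=\frac{2H}{3},\qquad I_2=\frac13\Big(H^2+\frac{40}9-\frac{\pi^2}3\Big),
$$

and $I_1/I_2=\kappa_4$. ∎

### D.5 Proof of Proposition 5.6

We use a contraction argument in the style of Oono & Suzuki (2020). Let $n$ be the number of nodes, let $\Pi$ be the projection orthogonal to the constants, and put $V_t=\mathrm{tr}(\Pi\Sigma_t)/n$. This is the average of $\sigma_t-\Sigma_t(x,y)$ over all pairs.

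The kernel $K_t$ has the same diagonal as $\Sigma_t$ and dominates it entrywise. Hence $\mathrm{tr}(\Pi K_t)\le nV_t$. Since $K_t$ is positive semidefinite, $V_{t+1}\le(1-\lambda_1/2)^2V_t$.

Realize $\Sigma_t$ as a Gram matrix. By invariance, every vector is at distance $\sqrt{V_t}$ from the centroid. As $\sigma_t\asymp1$, it follows that $\max\theta_t\lesssim\sqrt{V_t}$.

Let $T=\lceil1/\lambda_1\rceil$. Lemma A.1 gives $V_T\lesssim T^{-2}$, so $\sum_{t>T}\max\theta_t\lesssim1/(T\lambda_1)\le1$. By (5), the products in (3) and (4) are therefore $\gtrsim T^{-3}\gtrsim\lambda_1^3$ for every pair of walks and every $m$. ∎
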